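\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathbf{m}}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Pr}{\mathbf{Pr}}

\title{Cross-Convex Functions: Distributions, Extensions,\\ and Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Submodular maximization over a matroid is usually carried out through the multilinear extension. Dughmi's survey \cite{dughmi} traces the success of this method to two geometric properties. The extension is \emph{up-concave}, which drives the continuous greedy algorithm, and it is \emph{cross-convex}, which drives pipage rounding. For minimization, geometry leaves no choice of extension: if a convex extension is given at each point by a distribution with those marginals, then it is the Lov\'asz extension. We ask whether maximization is similar. \emph{Do up-concavity and cross-convexity determine the multilinear extension?} We show that they do, up to an error that we identify sharply. The proof goes through a second question, which is of independent use: which distributions satisfy Jensen's inequality for every cross-convex function?

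\paragraph{Contributions}
Let $F$ be the multilinear extension of a nonnegative set function. Include each element $i$ in a set $R$ independently with probability $x_i$, and let $\kappa(x)$ be the probability of the most likely value of $|R|$. Our main result (Theorem~\ref{thm:rigid}) is that every monotone, up-concave, cross-convex extension $G$ satisfies
\[ (1-\kappa(x))\,G(x)\le F(x)\le G(x). \]
The factor is best possible for every value of $\kappa$, and $\kappa(x)$ tends to $0$ as the variance of $|R|$ grows. Without monotonicity we get the factor $1-2\kappa(x)$. We also show that the multilinear extension is the only oblivious up-concave extension that is compatible with deletion and contraction (Theorem~\ref{thm:unique}).

The main tool is a criterion for Jensen's inequality in terms of exchange Markov chains (Theorem~\ref{thm:chain}). It shows that maximum-entropy sampling of $k$-sets, Sampford sampling, and the sets covered by random bipartite matchings are all limits of randomized pipage rounding. These distributions were known to be negatively dependent \cite{bbl,bj}, and hence to satisfy Jensen's inequality for multilinear extensions of submodular functions \cite{qs}. We prove that the inequality for all cross-convex functions is strictly stronger. It gives these distributions the matrix Chernoff bound with the same constants as independent sampling, whereas the earlier bounds known to us \cite{ks,kks} lose a factor in the exponent. It also gives a dimension-free contraction principle. Earlier ideas are credited where they are used.

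\section{Preliminaries}

\subsection{Set Functions and Extensions}

The ground set is $X$, with $|X|=n$. We write $\one_S$ for the indicator vector of $S\subseteq X$, and $e_i$ for $\one_{\{i\}}$. A function $f:2^X\to\RR$ is \emph{submodular} if $f(S+i+j)-f(S+i)-f(S+j)+f(S)\le0$ for all $S$ and all distinct $i,j\notin S$. An \emph{extension} of $f$ is a continuous function $G:[0,1]^X\to\RR$ with $G(\one_S)=f(S)$ for all $S$.

Let $D^{\rm ind}(x)$ be the product distribution on $2^X$ with marginals $x$. The \emph{multilinear extension} of $f$ is $F(x)=\Ex_{R\sim D^{\rm ind}(x)}f(R)$.

\begin{definition}(\cite{dughmi})
A function on a convex subset of $\RR^X$ is \emph{up-concave} if it is concave on every segment with a nonnegative direction. It is \emph{cross-convex} if it is convex on every segment parallel to some $e_i-e_j$.
\end{definition}

If $f$ is submodular then $F$ has both properties \cite{ccpv}. An up-concave function is concave in each coordinate. Rounding the coordinates one at a time therefore gives the following.

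\begin{fact}\label{fact:round}
Let $G$ be up-concave on $[0,1]^X$, and obtain $x'$ from $x$ by rounding some of the coordinates to $\{0,1\}$, independently and without bias. Then $G(x)\ge\Ex G(x')$. In particular, every up-concave extension of $f$ is at least $F$.
\end{fact}

A cross-convex direction preserves the sum of the coordinates, so we often work on a slice $\Delta_k=\{y\in[0,1]^X:\sum_i y_i=k\}$ with $k$ an integer. Its vertices are the indicator vectors of the $k$-sets.

\subsection{The Size of an Independent Sample}

For $R\sim D^{\rm ind}(x)$, define
\[ p_j=\Pr[|R|=j],\qquad \kappa(x)=\max_j p_j,\qquad V(x)=\sum_i x_i(1-x_i). \]
The sequence $(p_j)$ is log-concave, and hence unimodal. The characteristic function of $|R|$ has modulus at most $\exp(-2V(x)\theta^2/\pi^2)$ for $|\theta|\le\pi$. Fourier inversion then gives
\begin{equation}\label{eq:kappa}
\kappa(x)\le\sqrt{\frac{\pi}{8V(x)}}.
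\end{equation}
We need two more consequences of unimodality.

\begin{lemma}\label{lem:unimodal}
We have $\sum_j\min\{p_j,p_{j+1}\}=1-\kappa(x)$. Moreover, for every element $i$ and integer $j$,
\[ \Pr[|R\setminus\{i\}|=j]\ge\min\{p_j,p_{j+1}\}. \]
\end{lemma}
\begin{proof}
The minima run through all terms of the sequence except one copy of the largest. For the second claim, let $r_j=\Pr[|R\setminus\{i\}|=j]$. This sequence is also unimodal, so $r_{j-1}\le r_j$ or $r_{j+1}\le r_j$. In the first case $p_j=x_ir_{j-1}+(1-x_i)r_j\le r_j$. In the second case $p_{j+1}=x_ir_j+(1-x_i)r_{j+1}\le r_j$.
\end{proof}

\section{Distributions and Extensions}

We first describe the distributions that correspond to cross-convexity, and give a way to recognize them. We then use them to compare an arbitrary extension with the multilinear one.

\subsection{Pipage Distributions}

A convex function satisfies Jensen's inequality under every distribution. A cross-convex function satisfies it only under some, and we give these a name.

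\begin{definition}\label{def:pipage}
A distribution $D$ on $k$-sets with marginals $x$ is a \emph{pipage distribution} if
\[ G(x)\le\Ex_{S\sim D}G(\one_S) \]
for every continuous cross-convex $G:\Delta_k\to\RR$.
\end{definition}

There is an equivalent description that explains the name. A \emph{pipage process} starts at a point of $\Delta_k$ and takes a bounded number of steps inside $\Delta_k$. In each step it chooses a pair $i,j$, possibly at random and depending on the past. It then adds to the current point a random multiple of $e_i-e_j$, which takes at most two values and has mean zero. Randomized pipage rounding \cite{as,ccpv,cvz} is such a process, and it can be started anywhere in $\Delta_k$ and run until it reaches a vertex.

The next proposition adapts the duality between laminates and rank-one convex functions \cite{pedregal}. We use it only to interpret Definition~\ref{def:pipage}.

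\begin{prop}\label{prop:dual}
Let $D$ be a distribution on $k$-sets with marginals $x\in(0,1)^X$. Then $D$ is a pipage distribution if and only if it is a limit of output distributions of pipage processes that start at $x$ and end at vertices.
\end{prop}
\begin{proof}
No step of a pipage process decreases the expectation of a cross-convex function. This proves the ``if'' direction.

Conversely, let $D$ be a pipage distribution. The output distributions of all pipage processes from $x$, wherever they end, form a convex set. Suppose $D$ is outside its weak closure. Then there is a continuous $h:\Delta_k\to\RR$ with $\Ex_D h(\one_S)<h^\times(x)$, where $h^\times(y)$ is the infimum of the expected final value of $h$ over pipage processes from $y$.

The function $h^\times$ is bounded and at most $h$. It is cross-convex because processes can be concatenated. The directions $e_i-e_j$ span the directions of $\Delta_k$, and a bounded function that is convex in each direction of a basis is locally Lipschitz in the interior of its domain. So $G(y)=h^\times((1-\epsilon)y+\epsilon x)$ is continuous and cross-convex on $\Delta_k$ for $0<\epsilon<1$. Definition~\ref{def:pipage} gives
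\[ h^\times(x)=G(x)\le\Ex_{S\sim D}h\bigl((1-\epsilon)\one_S+\epsilon x\bigr), \]
which is a contradiction for small $\epsilon$.

Thus $D$ is a weak limit of output distributions. Continue each process until it reaches a vertex. Since the steps have mean zero, a point at $\ell_1$ distance $\delta$ from $\one_S$ ends at $\one_S$ with probability at least $1-\delta$. The limit is therefore unchanged.
\end{proof}

\subsection{Exchange Chains}

Finding a pipage process with a prescribed output is awkward, since the conditional distributions along the way are hard to describe. We will instead look at a Markov chain that leaves the desired distribution fixed.

\subsubsection{A Criterion for Jensen's Inequality}

\begin{definition}\label{def:chain}
An \emph{exchange chain} is a continuous-time Markov chain on a family of $k$-sets that moves from $S$ to $S-i+j$ at some rate $q(S;i,j)\ge0$, for $i\in S$ and $j\notin S$. It \emph{drifts to} $x$ if at every state $S$,
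\[ \sum_{j\notin S}q(S;i,j)=1-x_i\quad\text{for }i\in S,\qquad\quad \sum_{i\in S}q(S;i,j)=x_j\quad\text{for }j\notin S. \]
\end{definition}

In such a chain, each element enters and leaves at the rates it would have if it were resampled on its own. The entries and exits are only paired up. This is the linear regression condition of Stein's method \cite{stein}, and, as in \cite{rollin}, we do not need reversibility.

The intuition for the next theorem is as follows. The jumps of the chain are in cross-convex directions, so they raise a cross-convex function above its linear approximation. At stationarity the function does not change on average. The drift toward $x$ must therefore be lowering it.

\begin{theorem}\label{thm:chain}
Every stationary distribution $D$ of an exchange chain that drifts to $x$ is a pipage distribution with marginals $x$.
\end{theorem}
\begin{proof}
Assume $0<k<n$, since otherwise there is only one state. Stationarity says that every function $\phi$ on states satisfies
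\begin{equation}\label{eq:stationary}
\Ex_{S\sim D}\sum_{i\in S,\,j\notin S}q(S;i,j)\bigl(\phi(S-i+j)-\phi(S)\bigr)=0.
\end{equation}
Definition~\ref{def:chain} says that
\begin{equation}\label{eq:drift}
\sum_{i\in S,\,j\notin S}q(S;i,j)(e_j-e_i)=x-\one_S.
\end{equation}
Taking the coordinates of $\one_S$ for $\phi$ shows that $D$ has marginals $x$.

Let $G$ be continuous and cross-convex on $\Delta_k$. We may assume that $G$ is smooth. Indeed, let $U$ have a smooth density with compact support in the relative interior of $\Delta_k$. The functions $y\mapsto\Ex G((1-\epsilon)y+\epsilon U)$ are smooth and cross-convex, and they tend to $G$ uniformly as $\epsilon\to0$.

For $0\le t\le1$, let $y_t(S)=x+t(\one_S-x)$ and $g(t)=\Ex_D G(y_t(S))$. We have $y_t(S-i+j)=y_t(S)+t(e_j-e_i)$, so cross-convexity gives
\[ G(y_t(S-i+j))-G(y_t(S))\ge t\,\nabla G(y_t(S))\cdot(e_j-e_i). \]
Substituting $\phi(S)=G(y_t(S))$ into \eqref{eq:stationary} and using \eqref{eq:drift}, we get
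\[ 0\ge t\Ex_{S\sim D}\nabla G(y_t(S))\cdot(x-\one_S)=-t\,g'(t). \]
Hence $g$ is nondecreasing, and $G(x)=g(0)\le g(1)=\Ex_D G(\one_S)$.
\end{proof}

\subsubsection{Maximum Entropy, Matchings, and Matroids}

We apply the criterion to three familiar distributions.

\begin{itemize}
\item A \emph{maximum-entropy distribution} draws a $k$-set $S$ with probability proportional to $\prod_{i\in S}w_i$, for positive weights $w$. It has the largest entropy among distributions on $k$-sets with its marginals \cite{cdl}. See \cite{ahm} for recent work on it as a rounding scheme.
\item The \emph{Sampford distribution} \cite{sampford} of $x\in\Delta_k\cap(0,1)^X$ draws a $k$-set $S$ with probability proportional to $\sigma(S)\prod_{i\in S}x_i/(1-x_i)$, where $\sigma(S)=\sum_{i\in S}(1-x_i)=\sum_{j\notin S}x_j$.
\item A \emph{matching distribution} is specified by a bipartite graph with positive edge weights, whose sides are $U$ and $X\cup W$. Among the matchings that cover $U\cup W$ (we assume there is one), draw $M$ with probability proportional to the product of its weights. Output the set $S\subseteq X$ covered by $M$. It has size $|U|-|W|$.
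\end{itemize}

\begin{theorem}\label{thm:examples}
Maximum-entropy, Sampford, and matching distributions are pipage distributions.
\end{theorem}
\begin{proof}
Let $D$ be a matching distribution with marginals $x$. We use the classical switching of alternating paths, as in \cite{hl}. Draw independent matchings $M,M'$ with outputs $S,S'$. The vertices of degree one in $M\triangle M'$ are exactly those of $S\triangle S'$. They all lie on one side of the graph, so each path component has even length. The paths therefore pair $S\setminus S'$ bijectively with $S'\setminus S$.

Let $q(S;i,j)$ be the probability, given $S$, that $i$ is paired with $j$. Since $S'$ is independent of $S$,
\[ \sum_{j\notin S}q(S;i,j)=\Pr[i\notin S']=1-x_i,\qquad\sum_{i\in S}q(S;i,j)=\Pr[j\in S']=x_j. \]
Now exchange the edges of $M$ and $M'$ along the path from $i$ to $j$. This is an involution that preserves $M\triangle M'$ and the product of all the weights, and it replaces $S$ by $S-i+j$. Hence
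\begin{equation}\label{eq:balance}
D(S)\,q(S;i,j)=D(S-i+j)\,q(S-i+j;j,i).
\end{equation}
So $D$ is stationary, and Theorem~\ref{thm:chain} applies.

A maximum-entropy distribution is the matching distribution of a complete bipartite graph with $|U|=k$, with $W=\emptyset$, and with weight $w_i$ on every edge at $i$.

For the Sampford distribution, take $q(S;i,j)=(1-x_i)x_j/\sigma(S)$. This chain drifts to $x$. With $T=S-i$, the left side of \eqref{eq:balance} is proportional to $x_ix_j\prod_{l\in T}x_l/(1-x_l)$. This is symmetric in $i$ and $j$, so \eqref{eq:balance} holds again.
\end{proof}

The criterion also applies on every matroid. Let $B$ be a random base with marginals $x$. For each pair of bases $S,B$, fix any bijection $\pi_{S,B}:S\setminus B\to B\setminus S$ such that every $S-i+\pi_{S,B}(i)$ is a base. One exists by \cite{brualdi}. The rates $q(S;i,j)=\Pr[i\notin B,\ \pi_{S,B}(i)=j]$ define a chain on bases that drifts to $x$. All of its stationary distributions are thus pipage distributions.

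\subsection{Rigidity of the Multilinear Extension}

\subsubsection{Up-Concave, Cross-Convex Extensions}

The multilinear extension is not the only extension with both properties. For example, $\min\{\sum_ix_i,\lambda\}$ is concave, is constant in the directions $e_i-e_j$, and extends $\min\{|S|,\lambda\}$. It exceeds the multilinear extension only because the size of an independent sample fluctuates.

We will show that this fluctuation accounts for the entire gap in general. Cross-convexity controls an extension once the size of the sample is fixed. Up-concavity limits the damage done by fixing it.

\begin{theorem}\label{thm:rigid}
Let $f$ be a nonnegative set function with multilinear extension $F$. Let $G$ be any up-concave, cross-convex extension of $f$. Then for all $x\in[0,1]^X$,
\[ (1-2\kappa(x))\,G(x)\le F(x)\le G(x). \]
If $G$ is also monotone, then $(1-\kappa(x))\,G(x)\le F(x)$.
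\end{theorem}
\begin{proof}
Fact~\ref{fact:round} gives $G\ge F\ge0$. For the remaining inequalities we may assume, by continuity, that $x\in(0,1)^X$.

Draw $R\sim D^{\rm ind}(x)$. Conditioned on $|R|=j$, the set $R$ has a maximum-entropy distribution with weights $x_i/(1-x_i)$. Let $x^{(j)}$ be its vector of marginals. Theorem~\ref{thm:examples} gives
\begin{equation}\label{eq:slices}
F(x)=\sum_{j=0}^n p_j\Ex\bigl[f(R)\bigm| |R|=j\bigr]\ge\sum_{j=0}^n p_j\,G(x^{(j)}).
\end{equation}
Define $\alpha_j=\min\{1,p_{j-1}/p_j\}$ and $\beta_j=\min\{1,p_{j+1}/p_j\}$. By Lemma~\ref{lem:unimodal}, every element $i$ satisfies
\begin{equation}\label{eq:ratios}
\frac{x_i^{(j)}}{x_i}=\frac{\Pr[|R\setminus\{i\}|=j-1]}{p_j}\ge\alpha_j,\qquad
\frac{1-x_i^{(j)}}{1-x_i}=\frac{\Pr[|R\setminus\{i\}|=j]}{p_j}\ge\beta_j.
\end{equation}
The same lemma gives
\begin{equation}\label{eq:sums}
\sum_jp_j\alpha_j=\sum_jp_j\beta_j=1-\kappa(x).
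\end{equation}

Suppose first that $G$ is monotone. Then $G(x^{(j)})\ge G(\alpha_jx)\ge\alpha_jG(x)$, where the second step uses concavity on the segment from $0$ to $x$ and $G(0)\ge0$. Now \eqref{eq:slices} and \eqref{eq:sums} give the claim.

In general, we go from $x$ to $x^{(j)}$ through their coordinatewise minimum $z$. By \eqref{eq:ratios} we have $\alpha_jx\le z\le x$. So $z=\alpha_jx+(1-\alpha_j)z'$ for some $0\le z'\le x$. Up-concavity and nonnegativity give $G(z)\ge\alpha_jG(x)$.

Similarly, $x^{(j)}\ge z$ and $\one_X-x^{(j)}\ge\beta_j(\one_X-z)$. So $x^{(j)}=\beta_jz+(1-\beta_j)z''$ for some $z\le z''\le\one_X$, and
\[ G(x^{(j)})\ge\beta_jG(z)\ge\alpha_j\beta_jG(x)\ge(\alpha_j+\beta_j-1)\,G(x). \]
Substituting this into \eqref{eq:slices} and using \eqref{eq:sums} finishes the proof.
\end{proof}

By \eqref{eq:kappa}, all such extensions agree at $x$ to within a factor $1+O(V(x)^{-1/2})$ as $V(x)$ grows. This holds however $G$ depends on $f$, and whether or not $G$ can be computed efficiently. We now check that the bound is sharp.

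\begin{prop}\label{prop:sharp}
For every $c\in(0,1)$ there is a sequence of nonnegative monotone submodular functions, with monotone, up-concave, cross-convex extensions $G$ and points $x$, along which $\kappa(x)\to c$ and $F(x)/G(x)\to1-c$.
\end{prop}
\begin{proof}
Take $f(S)=\min\{|S|,\lambda\}$ and $G(y)=\min\{\sum_iy_i,\lambda\}$, and let every $x_i$ equal $\lambda/n$. As $n\to\infty$, the size $|R|$ converges in total variation to a Poisson variable $N$ of mean $\lambda$. So $\kappa(x)\to\Pr[N=\lfloor\lambda\rfloor]$. The identity $j\Pr[N=j]=\lambda\Pr[N=j-1]$ makes the following sum telescope:
\[ \lambda-\Ex\min\{N,\lambda\}=\sum_{j\le\lambda}(\lambda-j)\Pr[N=j]=\lambda\Pr[N=\lfloor\lambda\rfloor]. \]
Hence $F(x)/G(x)\to1-\Pr[N=\lfloor\lambda\rfloor]$. Finally, $\Pr[N=\lfloor\lambda\rfloor]$ is continuous in $\lambda$, with limit $1$ at $0$ and limit $0$ at infinity, so it takes the value $c$.
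\end{proof}

Some loss without monotonicity is unavoidable. Take $F(x)=x_1(1-x_2)$ and $G(x)=\min\{x_1,1-x_2\}$. At $x=(\epsilon,1-\epsilon)$ with $\epsilon$ small, we have $F/G=\epsilon$, while $1-\kappa(x)=2\epsilon(1-\epsilon)$. We do not claim that $1-2\kappa(x)$ is the best factor in this case.

\subsubsection{Oblivious Extensions}

The survey \cite{dughmi} stresses that the Lov\'asz and multilinear extensions are \emph{oblivious}: they come from distributions that do not depend on $f$. For such extensions there is an exact characterization, which does not even need cross-convexity.

\begin{definition}
An \emph{oblivious rule} assigns to each finite set $X$ and each $x\in[0,1]^X$ a distribution $D(x)$ on $2^X$, such that $D(\one_S)$ always draws $S$. The rule is \emph{up-concave} if $x\mapsto\Ex_{S\sim D(x)}f(S)$ is up-concave for every submodular $f$. It is \emph{hereditary} if it commutes with renaming the elements and, whenever $x_i\in\{0,1\}$, the set $S\setminus\{i\}$ has distribution $D(x|_{X\setminus\{i\}})$ for $S\sim D(x)$.
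\end{definition}

Heredity asks that the rule treat a face of the cube as it treats the smaller cube obtained by deletion and contraction. The rules behind the Lov\'asz and multilinear extensions both satisfy it. Some link between different ground sets is needed. On two elements, for instance, one gets an up-concave extension by drawing both with probability $\max\{0,x_1+x_2-1\}$.

The idea of the proof is that any negative correlation on a small ground set would be inherited by too many pairs of a large one.

\begin{theorem}\label{thm:unique}
The only hereditary, up-concave oblivious rule is $D^{\rm ind}$.
\end{theorem}
\begin{proof}
Let $D$ be such a rule. By Fact~\ref{fact:round},
\begin{equation}\label{eq:dom}
\Ex_{S\sim D(x)}f(S)\ge F(x)\qquad\text{for every submodular }f.
\end{equation}
Taking $f(S)=\pm|S\cap\{i\}|$ shows that $D(x)$ has marginals $x$. For $i\ne j$, define
\[ c_{ij}(x)=x_ix_j-\Pr_{S\sim D(x)}[i,j\in S]. \]
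The negative of the indicator of the event $\{i,j\in S\}$ is submodular, so $c_{ij}(x)\ge0$. Now let $I\subseteq X$ contain $i$ and $j$, and round only the coordinates outside $I$. Fact~\ref{fact:round} and heredity give
\begin{equation}\label{eq:inherit}
c_{ij}(x)\ge c_{ij}(x|_I).
\end{equation}

Fix $x$. Form a ground set with $N$ copies of each $i\in X$, and let $y$ give each copy the coordinate $x_i$. For $i\neq j$, any copy of $i$ and any copy of $j$ lie in a set $I$ that has exactly one copy of each element. By \eqref{eq:inherit}, their covariance under $D(y)$ is at most $-c_{ij}(x)$. Two copies of the same element have covariance at most $0$. Therefore
\[ 0\le\operatorname{Var}_{S\sim D(y)}|S|\le\frac{nN}{4}-N^2\sum_{i\ne j}c_{ij}(x). \]
Letting $N\to\infty$ shows that every $c_{ij}(x)$ is zero.

Thus $\Ex|S|^2$ is the same under $D(x)$ and $D^{\rm ind}(x)$. For an arbitrary set function $h$, both $h(S)-K|S|^2$ and $-h(S)-K|S|^2$ are submodular when $K$ is large. Applying \eqref{eq:dom} to both shows that $h$ has the same expectation under the two distributions.
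\end{proof}

\section{Algorithmic Implications}

Theorem~\ref{thm:examples} transfers to its three sampling schemes every estimate that is proved for pipage rounding by means of a cross-convex function. We give two applications. We then show that such estimates go beyond what multilinear extensions can express.

\subsection{Matrix Concentration}

The matrix Chernoff bound is known for independent sampling \cite{tropp}, for uniformly random $k$-sets \cite{gn}, and for pipage rounding \cite{ho}. For maximum-entropy sampling with unequal weights, one could appeal to bounds for strongly Rayleigh distributions. The bound of Kyng and Song \cite{ks} loses a factor of order $\log k$ in the exponent, and that of Kaufman, Kyng and Sold\`a \cite{kks} loses a constant factor. We remove the loss for the distributions of Theorem~\ref{thm:examples}. The analytic input is a theorem of Harvey and Olver, and the deduction from it follows their paper.

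\begin{theorem}(\cite{ho})\label{thm:ho}
Let $L$ be symmetric, let $C_1,C_2$ be positive definite, and let $K_1,K_2$ be positive semidefinite. Then
$z\mapsto\tr\exp\bigl(L+\log(C_1+zK_1)+\log(C_2-zK_2)\bigr)$
is concave in a neighborhood of $0$.
\end{theorem}

\begin{theorem}\label{thm:matrix}
Draw $S$ from a maximum-entropy, Sampford, or matching distribution, or from any other pipage distribution, with marginals $x$. Let $0\preceq M_i\preceq I$ be symmetric $d\times d$ matrices. Let $\mu_-$ and $\mu_+$ be the least and greatest eigenvalues of $\sum_ix_iM_i$. Then
\begin{align*}
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_{i\in S}M_i\Bigr)\ge(1+\delta)\mu_+\Bigr]&\le d\left(\frac{e^{\delta}}{(1+\delta)^{1+\delta}}\right)^{\mu_+}&&\text{for }\delta>0,\\
\Pr\Bigl[\lambda_{\min}\Bigl(\sum_{i\in S}M_i\Bigr)\le(1-\delta)\mu_-\Bigr]&\le d\left(\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\right)^{\mu_-}&&\text{for }0<\delta<1.
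\end{align*}
\end{theorem}
\begin{proof}
Fix $\theta\in\RR$. Let $K_i=e^{\theta M_i}-I$ and $H(y)=\tr\exp\sum_i\log(I+y_iK_i)$. The matrices $I+y_iK_i$ are positive definite on the cube. The $K_i$ are either all positive semidefinite or all negative semidefinite. In both cases Theorem~\ref{thm:ho} shows that $-H$ is cross-convex; in the second case we replace $z$ by $-z$. Hence
\[ \Ex\tr\exp\Bigl(\theta\sum_{i\in S}M_i\Bigr)=\Ex H(\one_S)\le H(x)\le\tr\exp\Bigl((e^\theta-1)\sum_ix_iM_i\Bigr). \]
The last step uses $\log(I+x_iK_i)\preceq x_iK_i\preceq(e^\theta-1)x_iM_i$ and the monotonicity of $\tr\exp$. Markov's inequality with $\theta=\ln(1\pm\delta)$ gives the two bounds.
\end{proof}

\subsection{A Contraction Principle}

For weights $a\in\RR^X$ and a random set $S$ with marginals $x$, the \emph{rounding error} is $Z_a=a\cdot(\one_S-x)$. It is natural to expect that moving the weights closer together should not increase this error by much. For pipage distributions we obtain this from Burkholder's function for martingale transforms.

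\begin{theorem}(\cite{burkholder})\label{thm:burk}
For each $p\ge2$ there is a continuous $u:\RR^2\to\RR$ with $u(0,0)=0$ and $u(s,t)\ge|t|^p-(p-1)^p|s|^p$ that is concave along every line whose direction $(\sigma,\tau)$ has $|\tau|\le|\sigma|$.
\end{theorem}

\begin{theorem}\label{thm:contract}
Suppose $|a_i-a_j|\le|b_i-b_j|$ for all $i,j$. Under every pipage distribution, $\|Z_a\|_p\le(p-1)\|Z_b\|_p$ for all $p\ge2$.
\end{theorem}
\begin{proof}
The function $G(y)=-u\bigl(b\cdot(y-x),\,a\cdot(y-x)\bigr)$ is cross-convex, and $G(x)=0$. Therefore $\Ex\bigl[|Z_a|^p-(p-1)^p|Z_b|^p\bigr]\le\Ex u(Z_b,Z_a)\le0$.
\end{proof}

\subsection{Comparison with Submodular Dominance}

Following Qiu and Singla \cite{qs}, say that a distribution with marginals $x$ has \emph{submodular dominance} if $\Ex f(S)\ge F(x)$ for every submodular $f$. This is Jensen's inequality for the cross-convex functions that are multilinear, so every pipage distribution has it. In view of Theorem~\ref{thm:rigid}, one might guess that the converse holds. It does not, and the contraction principle can fail by an arbitrarily large factor.

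\begin{theorem}\label{thm:separate}
For every positive integer $L$ there are a distribution on sets of a fixed size that has submodular dominance, and weights with $a_i=|b_i|$, such that $\|Z_a\|_4=\sqrt L\,\|Z_b\|_4>0$. For $L\ge10$ this is not a pipage distribution.
\end{theorem}
\begin{proof}
Let $m=2L$, and divide $X$ into blocks $X_1,X_2,X_3$ of size $2m$ each. Let $\nu$ be the distribution on $\mathbb Z^3$ that draws
\[ \pm L(1,-2,1)\ \text{ with probability }\frac1{1+L^2},\qquad\pm(1,0,-1)\ \text{ with probability }\frac{L^2}{1+L^2}, \]
with a uniformly random sign. Under $\nu$,
\begin{equation}\label{eq:moments}
\Ex z_l=0,\qquad\Ex z_lz_{l'}\le0\ \text{ for }l\ne l',\qquad\Ex z_1z_2z_3=0.
\end{equation}
For a small $\delta>0$ to be chosen, draw $z$ from $\nu$ with probability $\delta$, and otherwise set $z=0$. Then draw $S$ uniformly subject to $|S\cap X_l|=m+z_l$ for each $l$. The size of $S$ is $3m$, and all marginals are $1/2$.

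Let $b$ equal $-1,0,1$ on the three blocks, and let $a_i=|b_i|$. Then $Z_a=z_1+z_3$ and $Z_b=z_3-z_1$, so
\[ \Ex Z_a^4=\frac{16\delta L^4}{1+L^2},\qquad\Ex Z_b^4=\frac{16\delta L^2}{1+L^2}. \]
This gives the stated ratio. For $L\ge10$ it exceeds the bound of $3$ in Theorem~\ref{thm:contract}.

It remains to prove submodular dominance. Fix a submodular $f$. For $v\in\{0,\dots,2m\}^3$, let $\phi(v)$ be the average of $f$ over the sets with $v_l$ elements in each $X_l$. Write $\partial_l$ for the forward difference in coordinate $l$. Each $\partial_l\partial_{l'}\phi(v)$, including the case $l=l'$, is an average of second differences of $f$, and so is nonpositive. Let $\mm=(m,m,m)$ and $\rho=\max_{l,v}|\partial_l^2\phi(v)|$. We claim that there are $\epsilon,C>0$, depending only on $L$, with
\begin{equation}\label{eq:claims}
\phi(\mm)\ge F(x)+\epsilon\rho\qquad\text{and}\qquad\Ex_{z\sim\nu}\phi(\mm+z)\ge\phi(\mm)-C\rho.
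\end{equation}

For the first claim, note that $F(x)=\Ex\phi(N_1,N_2,N_3)$, where the $N_l$ are independent binomials with parameters $2m$ and $1/2$. Every function $g$ on $\{0,\dots,2m\}$ satisfies
\[ g(m)-\Ex g(N_l)=-\sum_{s=1}^{2m-1}w_s\,\partial^2g(s-1),\qquad\text{where } w_s=\Ex(N_l-s)_+-(m-s)_+>0. \]
Choose a coordinate $l$ in which $\rho$ is attained. Replacing $N_l$ by $m$ raises the expectation of $\phi$ by at least $2^{-4m}\rho\min_sw_s$. Replacing the other two variables by $m$ does not lower it.

For the second claim, let $\psi$ be the multilinear polynomial that agrees with $\phi$ on $\mm+\{0,1\}^3$. The difference $\phi-\psi$ depends linearly on $\phi$, and it vanishes whenever all the $\partial_l^2\phi$ vanish. Since the grid is finite, $|\phi-\psi|\le C\rho$ on the grid for some $C$ independent of $\phi$. Expanding $\psi$ at $\mm$ and using \eqref{eq:moments}, we get
\[ \Ex_{z\sim\nu}\psi(\mm+z)=\phi(\mm)+\sum_{l<l'}\Ex[z_lz_{l'}]\,\partial_l\partial_{l'}\phi(\mm)\ge\phi(\mm). \]
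This proves \eqref{eq:claims}. Now choose $\delta=\min\{1,\epsilon/C\}$, which does not depend on $f$. Then $\Ex f(S)\ge\phi(\mm)-\delta C\rho\ge F(x)$.
\end{proof}

\paragraph{Conclusion}
Up-concavity and cross-convexity determine an extension up to an error governed by the size of an independent sample, and we found that error sharply in the monotone case. The underlying fact is that maximum-entropy sampling is a limit of pipage rounding. Our proof of that fact is existential and gives no efficient pipage implementation. We do not know whether every strongly Rayleigh distribution on $k$-sets is a pipage distribution, even in the case of random spanning trees. A positive answer would extend Theorems~\ref{thm:matrix} and~\ref{thm:contract} to all of them.

\end{document}
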